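# TWO-TRACK ADAM ON QUADRATICS: THE OUTPUT CONVERGES WHEN THE ITERATES DO NOT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

STNAdam keeps two sequences: a regular track, where gradients are evaluated, and an output track, which never feeds back. We ask whether the output can converge at learning rates for which the regular track does not. The answer is yes on convex quadratics of any dimension, for every second-moment parameter $\nu\in[1/4,1)$. Without momentum, we prove that every regular trajectory tends to the minimizer or to a symmetric two-cycle along an eigenvector. The proof uses an explicit Lyapunov function for the discrete dynamics. One relation among the output weights, involving no problem constant, cancels the cycle. The output then converges from every start at every learning rate. For large learning rates and almost every start, it converges linearly with a factor independent of the learning rate. Except at finitely many learning rates, convergence persists under small momentum. On smooth strongly convex losses, with the stabilizer proportional to the learning rate $\alpha$, the limiting error is generically $O(\alpha^2)$, and no second track can improve this order.

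## 1 INTRODUCTION

Adam-type methods with a constant learning rate often fail to settle at a minimizer. As the gradient shrinks, so does the second moment, and the effective step grows until the iterates oscillate (Bock & Weiß, 2019; Cohen et al., 2022). Without momentum, a minimizer with largest curvature $L$ is stable only if $\alpha L\le 2\varepsilon$. Here $\alpha$ is the learning rate and $\varepsilon$ is the stabilizer, which is typically $10^{-8}$.

The STNAdam algorithm (Anonymous) has an unusual structure. Its regular track $x^k$ is Adam with a scalar second moment. Its output is a different sequence $\widetilde x^k$, which reuses the same gradients with its own weights. The analysis in that paper aims to make both tracks converge together. Only the output needs to converge, however, which suggests the following question.

*Can the output track reach the minimizer at learning rates for which the regular track never does?*

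We study this question mainly for

$$\min_{x\in\mathbb R^d}\ f(x)=\tfrac12\langle x-x^*,A(x-x^*)\rangle, \tag{1}$$

where $A$ is symmetric with eigenvalues $0<a_1\le\dots\le a_d=L$. A linear filter easily cancels an exact two-cycle. The difficulty is to prove that the nonlinear regular track always approaches one, rather than a longer cycle, recurrent spikes or chaos.

### 1.1 RELATED WORK

**Methods without memory**: Akaike (1959) showed that steepest descent with exact line search asymptotically alternates between two directions. Arora et al. (2022) proved that normalized gradient descent on a quadratic generically approaches a two-cycle along the top eigenvector. This is the case $\nu=\varepsilon=0$ of the momentum-free regular track, and it is the closest global theorem known to us. Their cycles need not be centered at the minimizer. Bartlett et al. (2023) proved a related result for sharpness-aware minimization.

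**Adaptive methods beyond the threshold**: Bock & Weiß (2019) found two-cycles of Adam. For coordinatewise RMSProp, Dimitrieski et al. (2026) proved convergence when $\alpha L<2\varepsilon$ and boundedness in general. Loh et al. (2026) obtained a trapping region of size $O(\alpha)$ and a locally attracting cycle just above the threshold. They also found invariant tori and chaos numerically. For RMSProp on rank-one quadratics, Fong & Yang (2026) showed that the stability threshold lies between the lower and upper limits of the normalized curvature. They observed in experiments that midpoints of consecutive iterates often have lower loss.

**Continuous-time models**: The central flows of Cohen et al. (2025) and the rod flows of Regis & Chewi (2026) model these oscillations by differential equations, including the case of a scalar second moment.

For $\nu>0$, we know of no earlier proof that the discrete algorithm converges globally to a cycle.

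### 1.2 OUR CONTRIBUTIONS

(i) **Global dynamics of the regular track**: Without momentum, we determine the limit of every trajectory on (1), for all dimensions and learning rates. No eigengap or condition on the starting point is needed (Theorem 1).

(ii) **Exact criterion for the output**: When the regular track cycles, the output converges if and only if its weights are asymptotically balanced. We also give a linear rate and allow small momentum (Theorems 1 and 2).

(iii) **Optimal accuracy beyond quadratics**: The limiting output error is at most proportional to the gradient error. This gives accuracy $O(\alpha^2)$ on smooth strongly convex losses, with a matching lower bound (Theorem 3).

Section 2 states the method, Section 3 presents the analysis, and Section 4 gives an example. Section 5 lists what remains open. All proofs are in the appendix, and none uses the convergence results of the STNAdam paper.

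## 2 THE PROPOSED METHOD

We take STNAdam without a regularizer and also allow the momentum value $\mu=0$.

---

**Algorithm 1** Two-track Adam

**Input**: $x^0=\widetilde x^0$, $m^0=0$, $\pi_0=0$, parameters $\alpha,\varepsilon,\mu,\nu$, and weights $\{\lambda_k,\gamma_k,\alpha_k\}$.

For $k=0,1,\dots$:

1. Obtain $g^k=\nabla f(x^k)+e^k$, where $e^k$ is the gradient error.
2. Set $m^{k+1}=\mu m^k+(1-\mu)g^k$ and $\widehat m^{k+1}=m^{k+1}/(1-\mu^{k+1})$.
3. Set $\widetilde m^{k+1}=\gamma_{k+1}\widehat m^{k+1}+(1-\gamma_{k+1})g^k$.
4. Set $\pi_{k+1}=\nu\pi_k+(1-\nu)\|g^k\|^2$ and $\sigma_k=\sqrt{\pi_{k+1}/(1-\nu^{k+1})}+\varepsilon$.
5. Update both tracks:

$$x^{k+1}=x^k-\frac{\alpha}{\sigma_k}\widehat m^{k+1},\qquad \widetilde x^{k+1}=\lambda_{k+1}x^k+(1-\lambda_{k+1})\widetilde x^k-\frac{\alpha_{k+1}}{\sigma_k}\widetilde m^{k+1}.$$

---

**Balanced weights**: Put $\kappa=(1-\mu)/(1+\mu)$ and define the imbalance

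$$c_k=\lambda_k-\frac{2\alpha_k}{\alpha}\Big(\gamma_k+\frac{1-\gamma_k}{\kappa}\Big). \tag{2}$$

We call the weights *balanced* if $c_k=0$ for all $k$. For $\mu=0$, this means $\alpha_k=\lambda_k\alpha/2$. This relation is the only change we propose, and $\lambda_k,\gamma_k$ may still be chosen at random.

**Remark 1.** Suppose $A$ is only positive semidefinite and the gradients are exact. Then both tracks keep the component of $x^0$ in $\ker A$. Theorems 1 and 2 apply on the range of $A$, with $x^*$ the minimizer nearest to $x^0$.

## 3 CONVERGENCE ANALYSIS

The following assumption is in force throughout.

**Assumption 1.** *We have $\alpha,\varepsilon>0$ and $\nu\in[1/4,1)$. The weights satisfy $\gamma_k\in[0,1]$ and $\lambda_k\in[\underline\lambda,1]$ for some $\underline\lambda>0$, and $\{\alpha_k\}$ is bounded.*

We call $\alpha$ *nonresonant* if $\alpha a_i\ne2\varepsilon$ for all $i$. This excludes at most $d$ values.

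Work in an orthonormal eigenbasis of $H=\alpha A$, whose eigenvalues are $h_i=\alpha a_i$. Put $q=\sqrt\nu$ and $\beta=\sqrt{1-\nu}$. The state of the regular track is

$$p_k=(r_k,w_k)=\big(\sqrt{\pi_k},\ (-1)^k\beta A(x^k-x^*)\big).$$

Apart from momentum, gradient errors and bias correction, it evolves by the continuous map

$$T(r,w)=\Big(s,\ \Big(\frac H\sigma-I\Big)w\Big),\qquad s=\sqrt{q^2r^2+\|w\|^2},\quad \sigma=s+\varepsilon, \tag{3}$$

on $[0,\infty)\times\mathbb R^d$. The fixed points of $T$ form finitely many disjoint compact *rest sets*. These are $\{0\}$ and, for each eigenvalue $h>2\varepsilon$ of $H$,

$$\mathcal C_h=\{(r,w):\ r=h/2-\varepsilon,\ Hw=hw,\ \|w\|=\beta r\}.$$

Points of $\mathcal C_h$ correspond to two-cycles centered at $x^*$.

A nonempty compact set $\Omega$ is *invariant* if $T(\Omega)=\Omega$. An eigenvalue $h_i$ is *active* on $\Omega$ if $w_i\ne0$ somewhere on $\Omega$. Dividing $r,w,H,\varepsilon$ by a common positive number preserves (3), so the largest active eigenvalue can be scaled to $1$. Define

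$$E(w)=\langle w,H^{-1}w\rangle,\qquad S=s+qr,\qquad \xi=qr+\frac{E(w)}S,$$

with $E/S=0$ at the origin. Let $P$ be the projector onto $\ker(H-I)$. Our energy function is

$$W=U(\xi)\,S^{q}\,\|Pw\|^{1-q},\qquad U(\xi)=\xi^{-\frac{\varepsilon}{1-\varepsilon}}(1-\varepsilon-\xi)^{\frac1{1-\varepsilon}}, \tag{4}$$

with $W(0)=0$. In Lemmas 1–3 and their proofs, a prime denotes evaluation at $T(r,w)$ and a dot denotes a derivative.

> **Step 1.** We bound the loss that can be stored in directions with small gradient.

**Lemma 1.** [Loss–gradient bound] *If $\Omega$ is invariant and $(r,w)\in\Omega$, then*

$$E(v)\le\frac{\|v\|^2}{\|v\|+2\varepsilon}\qquad\text{whenever } |v_i|\le|w_i|\text{ for all } i. \tag{5}$$

*In particular, every active eigenvalue exceeds $2\varepsilon$.*

This lemma plays the role of the nested invariant sets of Arora et al. (2022).

> **Step 2.** We show that the energy increases, and use this to identify the possible limit sets.

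**Lemma 2.** [One-step inequality] *Let $\varepsilon<1/2$, $s>0$ and $\sigma<1$. Suppose that $w$ satisfies (5) and that $w_i=0$ whenever $h_i>1$. Put $\rho=1/\sigma-1$, $t=S'/(\rho S)$ and $j(u)=u/(u+\varepsilon)$. Then*

$$S'\big(j(\xi)-\xi'\big)\ \ge\ t^{1-q}\,S\big(j(\xi)-\xi\big), \tag{6}$$

*and equality forces $Hw=w$ and $t=1$.*

The proof starts by pairing consecutive states, an idea familiar from the period-two theorem of Goles & Olivos (1980).

A *$\tau$-chain* is a sequence $z_0,\dots,z_N$ with $N\ge1$ and $\|z_{i+1}-T(z_i)\|<\tau$ for all $i<N$. A nonempty compact set is *chain transitive* if, for every $\tau>0$, it contains a $\tau$-chain from each of its points to each of its points. By compactness, such a set is invariant.

**Lemma 3.** [Properties of invariant sets] *Let $\Omega\ne\{0\}$ be invariant. It has an active eigenvalue, and after scaling the largest one to $1$, the following hold.*

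(1) *We have $\varepsilon<1/2$, and $s\le\xi<1-\varepsilon$ on $\Omega$.*

(2) *$W$ is continuous on $\Omega$ and $W'\ge W$. If $W'=W>0$ at a point, that point lies in $\mathcal C_1$.*

(3) *If $\Omega$ is chain transitive, then $\Omega\subseteq\mathcal C_1$.*

> **Step 3.** We pass from the map $T$ to Algorithm 1.

Write

$$\eta=\limsup_k\|e^k\|,\qquad n_k=(-1)^{k-1}\beta m^k-\kappa w_k,\qquad D_k=\|w_{k+1}-w_k\|+\mu\|n_k\|.$$

**Lemma 4.** [Boundedness] *Let $f$ be any $C^2$ function with $0\prec\underline aI\preceq\nabla^2f\preceq\overline aI$ and minimizer $x^*$. If $\mu\le1/4$ and $\eta<\infty$, then*

$$\limsup_k\|x^k-x^*\|\le C_0(\alpha+\eta),$$

*where $C_0$ depends only on $\underline a,\overline a,\nu$. With balanced weights, the same bound holds for $\widetilde x^k$.*

**Lemma 5.** [Behavior near the rest sets] *Consider problem (1).*

(i) *For every $\delta>0$ there is $\eta_0>0$ such that, whenever $\mu,\eta\le\eta_0$, the sequence $p_k$ eventually stays within $\delta$ of a single rest set.*

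(ii) *Let $\mathcal C$ be a rest set, and assume that $\alpha$ is nonresonant if $\mathcal C=\{0\}$. There are $\delta,\mu_0,C>0$ and $\varrho\in(\nu,1)$ with the following property. If $\mu\le\mu_0$, $\eta\le1$, and $p_k$ eventually stays within $\delta$ of $\mathcal C$, then $\limsup_kD_k\le C\eta$. If moreover $e^k\equiv0$, then $D_k=O(\varrho^k)$.*

(iii) *If $\alpha L\ge3\varepsilon$ and $\mathcal C=\mathcal C_{\alpha L}$, then any $\varrho\in(\varrho_*,1)$ can be used in (ii), where*

$$\varrho_*=\max\Big(\{\sqrt\nu\}\cup\{|1-2a_i/L|:\ a_i<L\}\Big).$$

> **Step 4.** We determine the limits of both tracks.

**Theorem 1.** *Consider problem (1) with $\mu=0$ and $e^k\to0$. For every $\alpha>0$ and every $x^0$, the following hold.*

(i) *We have $(x^k+x^{k+1})/2\to x^*$. Either $x^k\to x^*$, or there is an eigenvalue $a>2\varepsilon/\alpha$ of $A$ such that*

$$\operatorname{dist}\big(x^k-x^*,\ker(A-aI)\big)\to0,\qquad \|x^k-x^*\|\to\frac\alpha2-\frac\varepsilon a,\qquad \frac\alpha{\sigma_k}\to\frac2a. \tag{7}$$

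(ii) *In the first case, $\widetilde x^k\to x^*$. In case (7), $\widetilde x^k\to x^*$ if and only if $c_k\to0$. In particular, the balanced output always converges.*

(iii) *If $e^k\equiv0$, then $(-1)^k(x^k-x^*)$ converges.*

*Moreover, if $e^k\equiv0$ and $\alpha L>2\varepsilon$, then (7) holds with $a=L$ for Lebesgue-almost every $x^0$.*

> **Step 5.** We establish rates and treat momentum, persistent errors and nonquadratic losses.

**Theorem 2.** *Consider problem (1) with exact gradients and balanced weights.*

(i) *If $\mu=0$ and $\alpha L\ge3\varepsilon$, then for almost every $x^0$,*

$$\limsup_k\|\widetilde x^k-x^*\|^{1/k}\le\max\{1-\underline\lambda,\ \varrho_*\}<1.$$

*This bound depends on neither $\alpha$ nor $\varepsilon$.*

(ii) *If $\alpha$ is nonresonant, there is $\mu_0=\mu_0(A,\alpha,\varepsilon,\nu)>0$ such that, for every $\mu\in[0,\mu_0]$ and every $x^0$, the sequence $(-1)^k(x^k-x^*)$ converges linearly and $\widetilde x^k\to x^*$ linearly.*

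**Theorem 3.** *Let the weights be balanced.*

(i) *For problem (1) with nonresonant $\alpha$, there are $\mu_0,C>0$ such that every run with $\mu\le\mu_0$ satisfies*

$$\limsup_k\|\widetilde x^k-x^*\|\le C\limsup_k\|e^k\|.$$

(ii) *Let $f$ be as in Lemma 4, with $M$-Lipschitz Hessian and exact gradients. Let $\varepsilon=\varepsilon_0\alpha$, where $2\varepsilon_0$ is not an eigenvalue of $\nabla^2f(x^*)$. There are $\mu_0,C>0$, depending only on $\nabla^2f(x^*),\underline a,\overline a,\varepsilon_0,\nu,\underline\lambda$, such that*

$$\limsup_k\|\widetilde x^k-x^*\|\le CM\alpha^2$$

*for all $\alpha>0$, all $\mu\le\mu_0$ and all $x^0$.*

(iii) *Let $\mu=0$ and $\varepsilon=\varepsilon_0\alpha$ with $\varepsilon_0<1/2$. There is $c>0$ such that, for every $\alpha\le1$, two functions on $\mathbb R$ have the following properties. Both satisfy $\frac12\le f''\le\frac32$ and $|f'''|\le1$, with $f''=1$ at their minimizers. From a suitable common start, they produce the same regular track, function values and gradients. Their minimizers are $2c\alpha^2$ apart.*

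By (iii), no output computed from the regular track can improve the worst-case order in (ii).

## 4 AN EXPLICIT EXAMPLE

Take problem (1) with exact gradients, $\mu=0$, $\alpha L>2\varepsilon$ and constant weights $\lambda_k=\lambda$, $\alpha_k=\widetilde\alpha$. Theorem 1 and recursion (A.6) give, for almost every start,

$$\lim_k\|\widetilde x^k-x^*\|=\frac{|\lambda-2\widetilde\alpha/\alpha|}{2-\lambda}\Big(\frac\alpha2-\frac\varepsilon L\Big).$$

Table 1 evaluates this formula at $\lambda=0.7$, the center of the interval used by STNAdam.

Table 1: Exact limiting error of the output, relative to that of the regular track.

| Output rule | $\widetilde\alpha/\alpha$ | Relative error |
|---|---|---|
| Equal steps on both tracks | $1$ | $1$ |
| Exponential moving average | $0$ | $7/13$ |
| Balanced | $0.35$ | $0$ |

## 5 CONCLUDING REMARKS

On a convex quadratic, the momentum-free regular track always settles at the minimizer or into a cycle centered there. A balanced second track recovers that center, with no extra gradients and no decay of the learning rate.

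Our proof does not cover $\nu<1/4$. The momentum bound $\mu_0$ is problem-dependent and not explicit. Some restriction on momentum is expected, since computations show the cycle losing stability near $\mu=0.17$ when $\nu$ is close to $1$ (Kyo, 2026). We do not treat regularizers. Theorem 1 applies pathwise to any gradient estimator whose error vanishes, but the errors of fixed-batch SAGA and SARAH need not vanish on a cycle.

## REFERENCES

H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.*, 11, 1959.

Anonymous. STNAdam: Stochastic two-track Nesterov-accelerated adaptive momentum estimation. Manuscript.

S. Arora, Z. Li, and A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. *ICML*, 2022.

P. Bartlett, P. Long, and O. Bousquet. The dynamics of sharpness-aware minimization: Bouncing across ravines and drifting towards wide minima. *JMLR*, 24, 2023.

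S. Bock and M. Weiß. Non-convergence and limit cycles in the Adam optimizer. *ICANN*, 2019. arXiv:2210.02070.

J. Cohen et al. Adaptive gradient methods at the edge of stability. arXiv:2207.14484, 2022.

J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, and J. D. Lee. Understanding optimization in deep learning with central flows. *ICLR*, 2025.

N. Dimitrieski, M. C. Honecker, C. Scherer, and C. Ebenbauer. Global stability and step size robustness of RMSProp. arXiv:2603.15823, 2026.

Y. Fong and H. Yang. Adam at the edge of stability: Adaptive feedback, provable oscillation, and gradient reversal. arXiv:2608.20638, 2026.

E. Goles and J. Olivos. Periodic behaviour of generalized threshold functions. *Discrete Math.*, 30, 1980.

M. Hirsch, H. Smith, and X.-Q. Zhao. Chain transitivity, attractivity, and strong repellors for semidynamical systems. *J. Dynam. Differential Equations*, 13, 2001.

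L. Kyo. A self-generated floor on Adam's ε: Evidence from power-law matrix sensing. arXiv:2611.01868, 2026.

K. Loh, J. D. Mireles James, M. Tao, and Z. Xu. The dynamics of RMSProp beyond the stability threshold. arXiv:2610.30078, 2026.

E. Regis and S. Chewi. A rod flow model for Adam at the edge of stability. arXiv:2605.06821, 2026.

# A APPENDIX

Section A.1 proves Lemmas 1–5, and Sections A.2–A.4 prove the theorems. We take $x^*=0$, except in the proof of Theorem 3(iii), and write $u_+=\max\{u,0\}$. Recall that $q\ge1/2$.

## A.1 PROOFS OF THE LEMMAS

Put $\rho_i=h_i/\sigma-1>-1$. We repeatedly use

$$w_i'=\rho_iw_i,\qquad \frac{\rho_i^2-1}{h_i}=\frac{\rho_i-1}{\sigma},\qquad \|w\|^2=(s-qr)S. \tag{A.1}$$

**Proof of Lemma 1.** Let $\chi(b)=b^2/(b+2\varepsilon)$. Then

$$\dot\chi(b)=\frac{b(b+4\varepsilon)}{(b+2\varepsilon)^2}\ge\frac b{b+\varepsilon}.$$

Also, $\dot\chi(b)/b$ is strictly decreasing, so $u\mapsto\chi(\sqrt u)$ is strictly concave.

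Maximize $E(v)-\chi(\|v\|)$ over all $(r,w)\in\Omega$ and all $v$ with $|v_i|\le|w_i|$. Suppose that the maximum is positive. Since $T(\Omega)=\Omega$, it is attained at a vector $u$ with $|u_i|\le|w_i'|$ for some $(r,w)\in\Omega$.

Set $v_i=u_i/\rho_i$ if $\rho_i>1$, and $v_i=u_i$ otherwise. Then $|v_i|\le|w_i|$ and $|v_i|\le|u_i|$. By (A.1) and $\sigma\ge\|v\|+\varepsilon$,

$$E(u)-E(v)=\frac{\langle v,u-v\rangle}{\sigma}\le\frac{\|v\|}{\|v\|+\varepsilon}\big(\|u\|-\|v\|\big)\le\chi(\|u\|)-\chi(\|v\|).$$

Hence $v$ is also a maximizer. The objective is strictly convex in each $v_i^2$, so $|v_i|\in\{0,|w_i|\}$.

If $v_i\ne0$, it follows that $|w_i|\le|u_i|\le|\rho_i||w_i|$. Thus $\rho_i\ge1$, which gives $h_i\ge2\sigma\ge\|v\|+2\varepsilon$. Therefore $E(v)\le\chi(\|v\|)$, a contradiction.

Applying (5) to a single nonzero coordinate gives $h_i\ge|w_i|+2\varepsilon$, which proves the last claim. $\square$

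**Proof of Lemma 2.** Define

$$B=E(w)-\|w\|^2,\qquad b=\Big(\sum_i(1-h_i)w_i^2\Big)^{1/2},\qquad R=\frac{S'}S,\qquad X=s\rho S,\qquad y=t^{1-q}.$$

Then $\xi=s+B/S$ and $tX=sS'$. Since $S'\ge2qs$ and $S\le2s$, we have $R\ge q$. Applying (5) to $v_i=\sqrt{(1-h_i)_+}\,w_i$ gives

$$0\le B\le\frac{b^2}{b+2\varepsilon}. \tag{A.2}$$

*Reduction to a scalar inequality.* From (A.1) and $\rho-\rho_i=(1-h_i)/\sigma$, we obtain

$$\rho\langle w,w'\rangle=\|w'\|^2+B'-B+b^2/\sigma.$$

The Cauchy–Schwarz inequality for $(qr,w)$ and $(qs,w')$ gives

$$\langle w,w'\rangle\le ss'-q^2rs=s(S'-qS).$$

Combining these with $\|w'\|^2=(s'-qs)S'$ and $j(s)=s+s\rho$ yields

$$S'\big(j(s)-\xi'\big)\ge qX+(1-q)tX-B+b^2/\sigma,\qquad S\big(j(s)-\xi\big)=X-B.$$

The function $j$ is increasing and concave, so $0\le j(\xi)-j(s)\le\varepsilon B/(\sigma^2S)$. The left side of (6) minus its right side is therefore at least

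$$X\psi+\frac{b^2}\sigma-KB, \tag{A.3}$$

where

$$\psi=q+(1-q)t-y,\qquad K=1-y+\frac\varepsilon{\sigma^2}(y-R)_+.$$

Put $z=(1-y)_+$. We compare both $KB-b^2/\sigma$ and $X\psi$ with $s^2z^2/(4\sigma)$.

*Upper bound for $KB-b^2/\sigma$.* We first show that $K\le z+\varepsilon/\sigma$. This holds whenever $y\le R+\sigma$, which covers the first two of the following cases.

- If $R+\sigma\le1$, then $t=R\sigma/(1-\sigma)\le\sigma$. Hence $y\le q+(1-q)t\le R+\sigma$.
- If $R+\sigma>1$ and $\sigma\le3/4$, then $t\le4R\sigma\le(R+\sigma)^2$. Since $2(1-q)\le1$, we get $y\le R+\sigma$.
- If $R+\sigma>1$ and $\sigma>3/4$, then $\varepsilon<\sigma^2$ and $(y-R)_+\le(y-1)_++\sigma$. Hence $K\le1-y+(y-1)_++\varepsilon/\sigma=z+\varepsilon/\sigma$.

Now (A.2) and $\sigma z-\varepsilon\le sz$ give

$$KB-\frac{b^2}\sigma\le\frac b{b+2\varepsilon}\cdot\frac{b(sz-b)}\sigma\le\frac{s^2z^2}{4\sigma}.$$

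The last inequality is strict if $b>0$.

*Lower bound for $X\psi$.* The weighted AM–GM inequality gives $\psi\ge0$, with equality only at $t=1$. If $z>0$, then $t<1$ and

$$\psi=\int_y^1\big(1-u^{q/(1-q)}\big)\,du\ge\int_y^1(1-u)\,du=\frac{z^2}2.$$

In this case $X\ge sS'\ge2qs^2\ge s^2$, and also $X\ge s^2\rho$. Averaging these two bounds gives $X\ge s^2/(2\sigma)$. Thus $X\psi\ge s^2z^2/(4\sigma)$ in all cases.

It follows that (A.3) is nonnegative. It vanishes only if $b=0$ and $\psi=0$, that is, only if $Hw=w$ and $t=1$. $\square$

**Proof of Lemma 3.** If no eigenvalue were active, then $T(r,0)=(qr,0)$ would force $\Omega=\{0\}$. Scale the largest active eigenvalue to $1$.

(1) Lemma 1 gives $\varepsilon<1/2$ and $E/S\le\|w\|/(\|w\|+2\varepsilon)<1$. Hence

$$\Lambda=\frac{qr+\varepsilon}{1-E/S}$$

is continuous on $\Omega$, including at the origin. Let $\ell=\max\{1,\max_\Omega\Lambda\}$, and temporarily divide $r,w,H,\varepsilon$ by $\ell$. This divides $\Lambda$ by $\ell$.

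In the new units, $\varepsilon<1/2$, all active eigenvalues are at most $1$, and $\Lambda\le1$. Consequently $B\ge0$ and $s\le\xi\le1-\varepsilon$. We claim that $\xi'<1-\varepsilon$ everywhere on $\Omega$.

- If $s=0$, then $\xi'=0$.
- If $\sigma=1$, then $\xi=s$, so $B=0$ and $Hw=w$. Thus $w'=0$ and $\xi'=qs<1-\varepsilon$.
- Otherwise Lemma 2 applies. Since $j(\xi)\ge\xi$, it gives $\xi'\le j(\xi)\le1-\varepsilon$. Equality throughout would require $\xi=1-\varepsilon$ and equality in (6). The latter forces $Hw=w$, so $\xi=s<1-\varepsilon$, a contradiction.

By invariance, $\xi<1-\varepsilon$ on all of $\Omega$. In the previous units, this says $\max_\Omega\Lambda<\ell$. Hence $\ell=1$, which proves (1).

(2) Away from the origin, $W$ is continuous by (1). At the origin, continuity follows from $W\le2s^{1-\varepsilon/(1-\varepsilon)}$ and $\varepsilon<1/2$.

On $(0,1-\varepsilon)$, direct differentiation gives

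$$\dot U(\xi)=-\frac{U(\xi)}{j(\xi)-\xi},\qquad \ddot U(\xi)=\frac{\varepsilon\,U(\xi)}{(\xi+\varepsilon)^2\,(j(\xi)-\xi)^2}>0.$$

For $s>0$, convexity and Lemma 2 imply

$$U(\xi')\ge U(\xi)\,\frac{j(\xi)-\xi'}{j(\xi)-\xi}\ge U(\xi)\,\frac{t^{1-q}}{R}=\frac{U(\xi)}{R^q\rho^{1-q}}.$$

Since $S'=RS$ and $\|Pw'\|=\rho\|Pw\|$, we obtain $W'\ge W$.

Suppose $W'=W>0$. Then $\xi'=\xi$, $Hw=w$ and $t=1$, so $s'=s$. The identities $S'=\rho S$ and $\|w'\|^2=\rho^2\|w\|^2$ now give

$$(1+q)s=\rho(s+qr),\qquad(1-q)s=\rho(s-qr).$$

Adding them gives $\rho=1$, and then $r=s$. The point therefore lies in $\mathcal C_1$.

(3) The maximum $W^*$ of $W$ on $\Omega$ is positive, because the eigenvalue $1$ is active. By (2), every maximizer lies in $\mathcal C_1$. Since $W$ is constant on $\mathcal C_1$, it equals $W^*$ there.

Suppose that $\min_\Omega W<W_0<W^*$. On the compact set $\Omega\cap\{W\ge W_0\}$, part (2) gives $W\circ T>W_0$. By uniform continuity, for small $\tau$ no $\tau$-chain in $\Omega$ can leave this set. This contradicts chain transitivity. Hence $W\equiv W^*$ and $\Omega\subseteq\mathcal C_1$. $\square$

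**Proof of Lemma 4.** We have $\sigma_k^2\ge\beta^2\nu^i\|g^{k-i}\|^2$, so $\|g^{k-i}\|\le2^i\sigma_k/\beta$. The vector $\widehat m^{k+1}$ is a convex combination of the $g^{k-i}$ with weights at most $4^{-i}$. Hence $\|\widehat m^{k+1}\|$ and $\|\widetilde m^{k+1}\|$ are at most $2\sigma_k/\beta$. In particular, regular steps have length at most $\Delta=2\alpha/\beta$.

Since $\sum_i i4^{-i}<1$, for all large $k$ we have

$$\|\widehat m^{k+1}-\nabla f(x^k)\|\le\overline a\Delta+\eta.$$

Let $R_0=4(\overline a\Delta+\eta)/\underline a$. For such $k$, if $\|x^k\|\ge R_0$, then $\langle\widehat m^{k+1},x^k\rangle\ge\underline a\|x^k\|^2/2$ and $\|\widehat m^{k+1}\|\le2\overline a\|x^k\|$. Therefore

$$\|x^{k+1}\|^2\le\|x^k\|^2-\frac\alpha{\sigma_k}\big(\underline a\|x^k\|^2-2\overline a\Delta\|x^k\|\big)\le\Big(1-\frac{\alpha\underline a}{2\sigma_k}\Big)\|x^k\|^2.$$

Thus $x^k$ is bounded, and so is $\sigma_k$. The iterates then enter the ball of radius $R_0$ and afterwards stay within radius $R_0+\Delta$.

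Balanced weights satisfy $0<\alpha_k\le\lambda_k\alpha/2$. Hence

$$\|\widetilde x^{k+1}\|\le(1-\lambda_{k+1})\|\widetilde x^k\|+\lambda_{k+1}\big(\|x^k\|+\Delta\big),$$

and $\limsup_k\|\widetilde x^k\|\le R_0+2\Delta$. $\square$

**Proof of Lemma 5.** Assume $\mu\le1/4$ and $\eta\le1$. By Lemma 4, the variables $x^k,m^k,\pi_k$ eventually lie in a bounded set that does not depend on the run.

Let $\delta_k=\|e^k\|+\nu^k$, and let $T_\kappa$ be the map (3) with $\kappa H$ in place of $H$. Because $1-\mu=\kappa(1+\mu)$, the momentum update gives

$$(-1)^k\beta m^{k+1}=\kappa w_k-\mu n_k+O(\|e^k\|). \tag{A.4}$$

Both bias corrections are $1+O(\nu^k)$. Hence, for large $k$,

$$p_{k+1}=T_\kappa(p_k)+O(\mu\|n_k\|+\delta_k),\qquad n_{k+1}=-\mu n_k-\kappa(w_{k+1}-w_k)+O(\delta_k). \tag{A.5}$$

The implied constants depend only on $A,\alpha,\varepsilon,\nu$.

(i) We use the standard compactness argument for chain transitive sets (see Hirsch et al., 2001). Suppose the claim fails for some $\delta$. Choose violating runs, indexed by $l\ge4$, with $\mu,\eta\le1/l$. By (A.5), run $l$ satisfies $\limsup_k\|p_{k+1}-T(p_k)\|=O(1/l)$. Along a subsequence, their sets of limit points converge in the Hausdorff metric to a nonempty compact set $\Omega$.

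Fix two points of $\Omega$ and $\tau>0$. For large $l$, a late segment of run $l$ starts near the first point, ends near the second, and stays near $\Omega$. Replace its endpoints by the given points, and its other terms by nearest points of $\Omega$. Since $T$ is uniformly continuous on bounded sets, the result is a $\tau$-chain in $\Omega$.

Thus $\Omega$ is chain transitive, and by Lemma 3 it lies in one rest set. For large $l$, run $l$ then eventually stays within $\delta$ of that set, a contradiction.

(ii) First let $\mathcal C=\mathcal C_h$. Let $P_h$ be the corresponding eigenprojector, and put

$$r_*=\kappa h/2-\varepsilon,\qquad \zeta=\big(r-r_*,\ \|P_hw\|-\beta r_*,\ w-P_hw\big).$$

The map $T_\kappa$ induces a map of $\zeta$ that fixes $0$ and is jointly smooth near $(\kappa,\zeta)=(1,0)$. With $\vartheta=1-2\varepsilon/h\in(0,1)$, its Jacobian at that point is

$$J=\begin{pmatrix}\nu&\beta\\-2\vartheta\nu\beta&1-2\vartheta\beta^2\end{pmatrix}\oplus\operatorname{diag}\big(2h_i/h-1\big)_{h_i\ne h}.$$

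The first block has determinant $\nu$ and trace $1+\nu-2\vartheta(1-\nu)\in(3\nu-1,1+\nu)$. Its eigenvalues therefore lie inside the unit circle. No eigenvalue of the second block has modulus $1$.

If $\mathcal C=\{0\}$, take $\zeta=w$ and $J=H/\varepsilon-I$. By nonresonance, $J$ again has no eigenvalue of modulus $1$.

In both cases, set $Z_k=(\zeta_k,\sqrt\mu\,n_k)$ and $\widehat J=J\oplus0$. Let $\tau>0$. For sufficiently small $\delta,\mu_0$ and all large $k$, (A.5) gives

$$D_k\le C(\|Z_k\|+\delta_k),\qquad \|Z_{k+1}-\widehat JZ_k\|\le(\tau+C\sqrt\mu)\|Z_k\|+C\delta_k.$$

Choose $\varrho_1<\varrho<1$, both larger than $\nu$ and than the moduli of the stable eigenvalues of $J$. Split $Z=Z^s+Z^u$ into the stable and unstable subspaces of $\widehat J$. Use a norm $\|Z\|=\max\{\|Z^s\|,\|Z^u\|\}$ in which $\widehat J$ contracts the first subspace by $\varrho_1$ and expands the second by some $\varrho_2>1$. Put

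$$M_k=\sup_{i\ge k}\|Z_i\|,\qquad N_k=\sup_{i\ge k}\|Z_{i+1}-\widehat JZ_i\|.$$

These quantities are finite. Taking suprema in the two subspaces gives

$$\sup_{i\ge k+1}\|Z_i^s\|\le\varrho_1M_k+N_k,\qquad(\varrho_2-1)\sup_{i\ge k}\|Z_i^u\|\le N_k.$$

For small $\tau$ and $\mu_0$, we conclude that

$$M_{k+1}\le\varrho M_k+C\sup_{i\ge k}\delta_i.$$

Hence $\lim_kM_k\le C\eta/(1-\varrho)$. If $e^k\equiv0$, then $\delta_k=\nu^k$ and $M_k=O(\varrho^k)$. Both claims about $D_k$ follow.

(iii) Here $\vartheta\ge1/3$, so $2\vartheta(1-q^2)\ge(1-q)^2$. The trace of the first block is therefore at most $2q$. It also exceeds $3\nu-1>-2q$. Both eigenvalues of this block have modulus $q$, so $J$ has spectral radius $\varrho_*>\nu$. $\square$

## A.2 PROOF OF THEOREM 1 (LIMITS OF THE TWO TRACKS)

We first derive a recursion for the output, valid for $\mu\le1/4$ and $\eta\le1$. The regular update and (A.4) give

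$$\frac{\widehat m^{k+1}}{\sigma_k}=\frac{x^k-x^{k+1}}\alpha=\frac{2x^k}\alpha+O(D_k),\qquad g^k=\frac{\widehat m^{k+1}}\kappa+O(D_k+\delta_k).$$

Substituting these into the output update and using (2), we obtain

$$\widetilde x^{k+1}=(1-\lambda_{k+1})\widetilde x^k+c_{k+1}x^k+O(D_k+\delta_k). \tag{A.6}$$

(i) Here $\mu=\eta=0$, so Lemma 5(i) applies for every $\delta$. The rest sets are finitely many, compact and disjoint, so $p_k$ approaches one of them. The set $\{0\}$ gives $x^k\to0$, and $\mathcal C_{\alpha a}$ gives (7). Rest sets consist of fixed points, so (A.5) gives $w_{k+1}-w_k\to0$. This is equivalent to $x^k+x^{k+1}\to0$.

(ii) The error term in (A.6) tends to zero, and $0\le1-\lambda_{k+1}\le1-\underline\lambda$. Hence $\widetilde x^k\to0$ if and only if $c_{k+1}x^k\to0$. Since $c_k$ is bounded, the claim follows from (i).

(iii) If $x^k\to0$, there is nothing to prove. Otherwise Lemma 5(ii) shows that $\sum_k\|w_{k+1}-w_k\|<\infty$, so $w_k$ converges.

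For the final assertion, let $Q$ be the projector onto $\ker(A-LI)$. Then

$$Qx^{k+1}=(1-\alpha L/\sigma_k)\,Qx^k.$$

We have $\pi_{k+1}\ge\beta^2\nu^k\|Ax^0\|^2$. By induction, $\sigma_k$ is a real analytic function of $x^0\ne0$, and it tends to infinity with $\|x^0\|$. It is thus nonconstant on each component of $\mathbb R^d\setminus\{0\}$, so $\{x^0:\sigma_k=\alpha L\}$ is a null set.

Consequently, for almost every $x^0$, we have $Qx^k\ne0$ for all $k$. Suppose such a run approached a rest set other than $\mathcal C_{\alpha L}$. Then $\lim_k\sigma_k<\alpha L/2$, which forces $\|Qx^k\|\to\infty$. This contradicts Lemma 4. $\square$

## A.3 PROOF OF THEOREM 2 (LINEAR RATE)

(i) By Theorem 1, almost every run approaches $\mathcal C_{\alpha L}$. Lemma 5(iii) gives $D_k+\delta_k=O(\varrho^k)$ for every $\varrho\in(\varrho_*,1)$. Insert this into (A.6) with $c_k=0$, and let $\varrho\downarrow\varrho_*$.

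(ii) Apply Lemma 5(ii) to each rest set, and take the smallest resulting $\delta$ and $\mu_0$. Decrease $\mu_0$ so that Lemma 5(i) applies with this $\delta$. Every run then satisfies $D_k=O(\varrho^k)$ for some $\varrho<1$. Thus $w_k$ converges linearly, and (A.6) gives linear convergence of the output. $\square$

## A.4 PROOF OF THEOREM 3 (ERRORS AND NONQUADRATIC LOSSES)

(i) Choose $\delta$ and $\mu_0$ as in Section A.3, and take $\eta_0\le1$ from Lemma 5(i). If $\eta\le\eta_0$, Lemma 5 and (A.6) give $\limsup_k\|\widetilde x^k\|\le C\eta/\underline\lambda$. If $\eta>\eta_0$, Lemma 4 gives the bound $C_0(1+\alpha/\eta_0)\eta$.

(ii) The sequences $y^k=x^k/\alpha$ and $\widetilde y^k=\widetilde x^k/\alpha$ form a balanced run on $f_\alpha(y)=\alpha^{-2}f(\alpha y)$, with learning rate $1$ and stabilizer $\varepsilon_0$. The function $f_\alpha$ has the same Hessian bounds as $f$, so Lemma 4 gives $\limsup_k\|y^k\|\le C_0$.

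Regard this as a run on the quadratic with $A=\nabla^2f(0)$. Its gradient errors satisfy

$$\|e^k\|=\|\nabla f_\alpha(y^k)-Ay^k\|\le\tfrac12M\alpha\|y^k\|^2.$$

Part (i) applies with constants independent of $\alpha$ and gives $\limsup_k\|\widetilde y^k\|\le\frac12CC_0^2M\alpha$. Multiplying by $\alpha$ proves the claim.

(iii) Let $v_0=1/2-\varepsilon_0$. Fix a smooth function $\phi$ with compact support in $(-v_0,v_0)$ and $\phi(y)=y$ for $|y|\le v_0/2$. Choose $c\in(0,v_0/2)$ with $c|\phi''|\le1/2$ and $c|\phi'''|\le1$. Define

$$f_\pm(x)=\frac{x^2}2\pm c\alpha^3\phi(x/\alpha).$$

For $\alpha\le1$, both functions satisfy the stated derivative bounds. Their minimizers are $\mp c\alpha^2$, where their second derivatives equal $1$.

Both functions agree with $x^2/2$ near $\pm\alpha v_0$. Start at $x^0=\alpha v_0$. By induction, $\sigma_k=\alpha v_0+\varepsilon=\alpha/2$ and $x^k=(-1)^kx^0$ for both functions. The two runs therefore have identical iterates, function values and gradients. $\square$
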